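# An Exact Partition Tradeoff For Graphical Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Graphical Bilinear Bandits*, $n$ agents on a graph collect an unknown bilinear reward along every edge. The algorithms of Rizk et al. (2022) cut the graph in two before learning, give one arm to each side, and obtain an $\alpha$-regret of $\tilde O(\sqrt T)$ with $\alpha\ge 1/2$. That paper suggests using $k$ parts to trade computation for a larger $\alpha$. We determine this tradeoff. Even with unlimited computation, the best worst-case guarantee is
$$\alpha=\max\left\{\tfrac12,\ \tau^2+\tfrac12(1-\tau)^2\right\}+o(1),\qquad \tau=k/n,$$
so $2n/3$ parts are asymptotically no better than two. The lower bound is unconditional and holds on sparse graphs with only $(\log\log n)^{1/2+o(1)}$ arms. This exponent is optimal: in dimension $o(\sqrt{\log\log n})$, a partition with $n^{o(1)}$ parts achieves any fixed $\alpha<1$. It follows that, for every fixed $\alpha\in(1/2,1)$, the number of parts needed in dimension $d$ is $\exp(\exp(d^{2-o(1)}))$.

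## 1 Introduction

Consider an operator who tunes the antennas of a cellular network, where the quality of a setting depends on the settings of nearby antennas. The graphical bilinear bandit (Rizk et al., 2021) models such problems. A central learner gives an arm to each node of a graph, and each edge returns a noisy bilinear function of the arms at its ends. Since there are exponentially many joint arms, it is natural to divide the agents into groups once, using the known graph, and then to learn one arm per group.

Rizk et al. (2022) follow this plan with the two sides of a large cut, and asymptotically secure half of the optimal reward. In their conclusion they propose to replace the cut by an approximate Max-$k$-Cut (Frieze and Jerrum, 1997) and to optimize over $k$-tuples of arms. We study how much this extension can gain, however the $k$ groups are chosen.

**Contribution.** Section 2 defines the learners that fix a partition into $k$ parts before seeing any reward. Section 3 gives their optimal worst-case $\alpha$ for every $k$, up to $o(1)$. The main result is a sparse graph with very few arms on which every larger $\alpha$ forces linear $\alpha$-regret. In particular, the problem-dependent guarantee $(1+\gamma)/2$ of Rizk et al. (2022) is optimal for all $k\le 2n/3$. Section 4 shows that the dimension of this example is nearly the smallest possible. Section 5 combines the two results.

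**Related work.** When the reward matrix is the known adjacency matrix of a target graph, finding the best joint arm is the maximum graph homomorphism problem. Langberg et al. (2006) give average-case evidence that its ratio $1/2$ is hard to improve. Färnqvist et al. (2008) and Nakajima and Živný (2024) study the replacement of one target by another, and the latter also use triangle-free targets. In these works the algorithm knows the target. Here one partition has to serve all targets, and no complexity assumption is made. We know of no earlier lower bound for the $k$-part extension.

The closest positive result is the regularization lemma of Hatami et al. (2014, Lemma 5.1). For a graph of bounded degree, it gives one partition of bounded size whose coarsenings approximate the local statistics of all colourings with a given number of colours. Theorem 4.1 adapts their proof, which takes a common refinement over a net. Theorem 3.2 shows that the resulting double exponential is necessary for bounds independent of the degree, even if only edge statistics are recorded.

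The closest construction is that of Fox and Zhao (2021). They use Ruzsa–Szemerédi graphs and an entropy argument to obtain a triangle-free graph with no approximate homomorphism to a small triangle-free graph. We use the same two ingredients differently: our graph maps almost perfectly to each of many small targets, but these maps are nearly unique and mutually incompatible. We also borrow noisy product graphs and coordinate-by-coordinate replacement from dictatorship testing (Khot et al., 2007; Mossel et al., 2010), and vertex sampling from Goldreich et al. (1998), Feige and Schechtman (2002) and Barak et al. (2011).

## 2 Problem setting

Let $\mathcal G=(V,E)$ be a loopless directed graph with $n$ nodes and $m>0$ edges, in which $(u,v)\in E$ implies $(v,u)\in E$. Let $\mathcal X\subset\mathbb R^d$ be a finite arm set. At round $t$ the learner chooses a *joint arm* $f_t:V\to\mathcal X$. For each $(u,v)\in E$ it observes $f_t(u)^\top\mathbf M f_t(v)$ plus centred noise that is sub-Gaussian conditionally on the past.

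The matrix $\mathbf M$ is unknown, but bounds on its norm and on the noise level are known. As in Rizk et al. (2022), it is *admissible*: $x^\top\mathbf Mx'\ge0$ for all $x,x'\in\mathcal X$. Write
$$\operatorname{val}_{\mathbf M}(f)=\frac1m\sum_{(u,v)\in E}f(u)^\top\mathbf Mf(v),\qquad \operatorname{opt}_{\mathbf M}=\max_f\operatorname{val}_{\mathbf M}(f).$$
For $\alpha\in(0,1]$, the $\alpha$-regret is
$$R_\alpha(T)=m\sum_{t=1}^T\big(\alpha\operatorname{opt}_{\mathbf M}-\operatorname{val}_{\mathbf M}(f_t)\big).$$

We will use the following classical fact.

**Proposition 2.1** (see Rizk et al., 2022, Proposition 3.1). *A greedy algorithm splits the nodes of any graph into two sets so that at least half of the edges go from one set to the other.*

With this cut, Rizk et al. (2022) reach $\alpha=(1+\gamma)/2$, where $\gamma=\min_{x\in\mathcal X}x^\top\mathbf Mx/\operatorname{opt}_{\mathbf M}$.

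**Partitions.** A *$k$-partition* $\mathcal P$ divides $V$ into at most $k$ parts. A joint arm *respects* $\mathcal P$ if it is constant on each part. Let $\operatorname{val}_{\mathbf M}(\mathcal P)$ be the largest value of such a joint arm.

**Definition 2.1.** A *$k$-partition learner* chooses a $k$-partition before the first round and only plays joint arms that respect it. The choice may be random and may depend on $\mathcal G$, $\mathcal X$ and $T$. Computation is unrestricted.

This covers both algorithms of Rizk et al. (2022) and their proposed extension. Define
$$\alpha_k(\mathcal G,\mathcal X)=\sup_{\text{random }k\text{-partitions }\mathcal P}\ \ \inf_{\mathbf M}\ \frac{\mathbb E\operatorname{val}_{\mathbf M}(\mathcal P)}{\operatorname{opt}_{\mathbf M}},$$
where $\mathbf M$ ranges over the admissible matrices with $\operatorname{opt}_{\mathbf M}>0$.

**From partitions to regret.** Every $k$-partition learner satisfies
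$$\mathbb E R_\alpha(T)\ge mT\big(\alpha\operatorname{opt}_{\mathbf M}-\mathbb E\operatorname{val}_{\mathbf M}(\mathcal P)\big).\tag{1}$$
Conversely, the global reward is linear in $\mathbf M$. On a linear bandit with bounded actions, a bounded parameter and sub-Gaussian noise, OFUL has expected regret $O(\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011). Run on the joint arms that respect $\mathcal P$, it matches (1) up to an additive $\tilde O(\sqrt T)$, with constants depending on the instance. Hence $\alpha_k$ is the threshold between sublinear and linear $\alpha$-regret for these learners.

Logarithms are natural, and $[d]=\{1,\dots,d\}$.

## 3 The best guarantee with $k$ parts

For $\tau\in[0,1]$ let
$$\psi(\tau)=\tau^2+\tfrac12(1-\tau)^2,\qquad \Psi(\tau)=\max\{\tfrac12,\psi(\tau)\}.$$
Since $\psi(\tau)-\frac12=\frac32\tau(\tau-\frac23)$, we have $\Psi=\frac12$ on $[0,\frac23]$. The function $\Psi$ is nondecreasing and 2-Lipschitz.

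A crude way to use $k$ parts is to let $k-2$ agents act individually and to cut the rest in two.

> **Algorithm 1: Singletons and a cut**
>
> **Input:** graph $\mathcal G$, arm set $\mathcal X$, integer $2\le k\le n$.
>
> 1. If $k\le 2n/3$, set $U=\emptyset$. Otherwise let $U$ be a uniformly random set of $k-2$ nodes.
> 2. Compute a greedy cut $(V_1,V_2)$ of the graph induced on $V\setminus U$.
> 3. Let $\mathcal P$ consist of $V_1$, $V_2$ and the singletons of $U$.
> 4. Run OFUL on the joint arms that respect $\mathcal P$.

**Proposition 3.1.** *For every graph, arm set and admissible $\mathbf M$, the partition of Algorithm 1 satisfies*
$$\mathbb E\operatorname{val}_{\mathbf M}(\mathcal P)\ge\big(\Psi(k/n)-6/n\big)\operatorname{opt}_{\mathbf M}.$$

The analysis gives up every edge between $U$ and its complement, and the choice of $U$ ignores the graph. Our main result is that no choice of partition does better in the worst case.

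**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there are $C$ and $n_0$ with the following property. For every $n\ge n_0$ there exist a dimension*
$$d\le\sqrt{\log\log n}\ \exp\big(C\sqrt{\log\log\log n}\big),$$
*a graph $\mathcal G$ with $n$ nodes and average degree at most $2\log^2d$, and symmetric matrices $\mathbf M_1,\dots,\mathbf M_N\in\{0,1\}^{d\times d}$ such that, when $\mathcal X$ is the canonical basis of $\mathbb R^d$:*

1. *$\operatorname{opt}_{\mathbf M_i}\ge1-\varepsilon$ for every $i$;*
2. *for every $k\le n$ and every $k$-partition $\mathcal P$, all but at most $\varepsilon N$ indices $i$ satisfy*
$$\operatorname{val}_{\mathbf M_i}(\mathcal P)\le\Psi(k/n)+\varepsilon.$$

**Corollary 3.3.** *On this graph and arm set, fix $\gamma\in[0,1]$, a horizon $T$ and a $k$-partition learner with $k\le n$. For one of the matrices $\gamma\mathbf 1\mathbf 1^\top+(1-\gamma)\mathbf M_i$, and for every $\alpha\in(0,1]$,*
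$$\mathbb E R_\alpha(T)\ge\big(\alpha-\gamma-(1-\gamma)\Psi(k/n)-3\varepsilon\big)\,mT.$$
*If the learner may prepare $L$ such partitions and switch freely among them, the bound holds with $(L+2)\varepsilon$ in place of $3\varepsilon$.*

On these matrices the parameter of Rizk et al. (2022) lies between $\gamma$ and $\gamma/(1-\varepsilon)$. For $k\le2n/3$, the threshold in the corollary is $(1+\gamma)/2+3\varepsilon$. Up to an arbitrarily small error, their first algorithm already attains it with two parts. The bound holds without noise, and even if the matrix is revealed as soon as the partition has been chosen.

*Why can so few arms require so many parts?* A joint arm takes at most $d$ values, so $d$ parts suffice for any single matrix. The obstruction has to come from a conflict between matrices.

In our graph each node carries a word in $[d]^N$, and playing the $i$-th letter of every word is almost optimal for $\mathbf M_i$. The core of the proof is a rigidity property: a joint arm that agrees with the $i$-th letters on a fraction $\rho$ of the nodes has value at most $\psi(\rho)+\varepsilon$ for $\mathbf M_i$. The words also form a code of relative distance close to 1. For a typical $i$, a partition therefore allows only about one node per part to play its own letter, which gives $\rho\lesssim k/n$.

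*Is the complete graph a hard case?* It is the least favourable graph in the experiments of Rizk et al. (2022), but additional parts work well on it. Take $k$ balanced parts and give them the optimal arms of $k$ distinct random nodes. Each edge between different parts earns $\operatorname{opt}_{\mathbf M}$ on average, so $\alpha_k\ge1-1/k$. The complete graph thus hides the obstruction.

## 4 Improved partitions in small dimension

If the dimension is slightly smaller than in Theorem 3.2, one partition with few parts is almost optimal for all matrices at once.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, every graph and every finite $\mathcal X\subset\mathbb R^d$, there is a $k$-partition $\mathcal P$ with*
$$\log k\le(24/\varepsilon)^{2d^2}$$
*such that $\operatorname{val}_{\mathbf M}(\mathcal P)\ge(1-\varepsilon)\operatorname{opt}_{\mathbf M}$ for every admissible $\mathbf M$.*

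The bound depends neither on the graph nor on the number of arms. We do not claim that this partition can be found efficiently.

The proof uses the fact that there are only $\exp(O(d^2))$ essentially different matrices. To match it, Theorem 3.2 needs $\exp(d^{2-o(1)})$ mutually incompatible targets, so the targets must be nearly dense. They must also be triangle-free, because a triangle would let three parts earn $2/3$ on any graph. Random subgraphs of a Ruzsa–Szemerédi graph meet both requirements.

## 5 Influence of the problem parameters on the guarantee

Let $\alpha(n,k,d)$ be the infimum of $\alpha_k(\mathcal G,\mathcal X)$ over graphs with $n$ nodes and finite sets $\mathcal X\subset\mathbb R^d$. Let $k_\alpha(d)$ be the least $k$ such that $\alpha(n,k,d)\ge\alpha$ for all $n$.

**Corollary 5.1.** *Fix $c>0$ and $\alpha\in(1/2,1)$.*

1. *If $d\ge(\log\log n)^{1/2+c}$, then $\alpha(n,k,d)=\Psi(k/n)+o(1)$ as $n\to\infty$, uniformly in $2\le k\le n$.*
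2. *If $d=o(\sqrt{\log\log n})$ and $k\ge n^c$, then $\alpha(n,k,d)\to1$.*
3. *As $d\to\infty$, we have $d^2e^{-O(\sqrt{\log d})}\le\log\log k_\alpha(d)\le O(d^2)$, with constants depending on $\alpha$.*

Two parts give $\alpha=1/2$ in every dimension, whereas $\alpha=0.51$ and $\alpha=0.99$ both need $\exp(\exp(d^{2-o(1)}))$ parts. Table 1 evaluates the first two statements.

*Table 1: Limit of $\alpha(n,k,d)$ as $n\to\infty$.*

| Number of parts $k$ | $\sqrt n$ | $2n/3$ | $0.7n$ | $0.8n$ | $0.9n$ | $n$ |
|---|---|---|---|---|---|---|
| $d=o(\sqrt{\log\log n})$ | 1 | 1 | 1 | 1 | 1 | 1 |
| $d\ge(\log\log n)^{1/2+c}$ | 0.5 | 0.5 | 0.535 | 0.66 | 0.815 | 1 |

## 6 Conclusion & discussions

We determined the worst-case guarantee of learners that group the agents before learning. It stays at $1/2$ until the number of groups reaches $2n/3$, and this already happens in dimension $(\log\log n)^{1/2+o(1)}$. Outside very small dimensions, a learner that wants a better worst-case guarantee with few groups must form them from the observed rewards. Our lower bound does not apply to such learners. It is also asymptotic, with a very large $n_0$, and leaves room for gains on particular graphs.

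The factor $e^{O(\sqrt{\log d})}$ in Corollary 5.1 comes from Behrend's construction, and we do not know whether it can be removed. For $k>2n/3$, Algorithm 1 is randomized, and the exact curve for deterministic partitions in that range remains open.

## A Proof of Proposition 3.1

Choose arms $x,x'$ maximizing $w=\frac12(x^\top\mathbf Mx'+x'^\top\mathbf Mx)$. Edges come in opposite pairs, so $w\ge\operatorname{opt}_{\mathbf M}$. Play $x$ on $V_1$, play $x'$ on $V_2$, and follow a fixed optimal joint arm on $U$. All rewards are nonnegative, so if $U=\emptyset$ the value is at least $w/2$.

Otherwise put $\tau=k/n$. A given edge has both ends in $U$ with probability
$$\frac{(k-2)(k-3)}{n(n-1)}\ge\tau^2-\frac6n.$$
It has neither end in $U$ with probability
$$\frac{(n-k+2)(n-k+1)}{n(n-1)}\ge(1-\tau)^2.$$
At least half of the edges of the second kind are cut. The expected value is therefore at least $(\tau^2-6/n)\operatorname{opt}_{\mathbf M}+\frac12(1-\tau)^2w$. ∎

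## B Proof of Theorem 3.2 and Corollary 3.3

Set $\beta=\varepsilon/21$, and let $r$ be the least even integer with $1/(r-1)\le\beta$. Implicit constants depend only on $\varepsilon$. We identify the arms with $[d]$, and we use the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker in their standard forms.

Sections B.1 and B.2 construct the matrices. Section B.3 proves rigidity for a weighted product graph. Sections B.4 and B.5 sample this graph, and Section B.6 treats partitions.

### B.1 An expanding Ruzsa–Szemerédi graph

The next lemma adds expansion to the construction of Behrend (1946) and Ruzsa and Szemerédi (1978).

**Lemma B.1.** *There is $c\ge1$ such that, for every large prime $p$, there are integers*
$$p\le d\le cp\log^4p,\qquad D\ge pe^{-c\sqrt{\log p}},$$
*and a family of $r$-element subsets of $[d]$, called blocks, with the following properties. Call two distinct points adjacent if they lie in a common block.*

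*(a) Each point lies in exactly $D$ blocks, and two blocks share at most one point.*

*(b) Any three pairwise adjacent points lie in a common block.*

*(c) Let $\mathbf B(a,b)=1/(r-1)$ if $a,b$ are adjacent, and $0$ otherwise. Then $\|\mathbf Bw\|_2\le\beta D\|w\|_2$ for all $w\perp\mathbf 1$.*

*Proof.* Call a subset of an abelian group *good* if, for all positive integers $\lambda,\lambda'$ with $\lambda+\lambda'<r$, the equation
$$\lambda s+\lambda's'=(\lambda+\lambda')s''\tag{2}$$
has only the solutions $s=s'=s''$ in that subset.

Let $h=\lceil\sqrt{\log p}\rceil$ and $b=\lfloor p^{1/h}/r\rfloor$. Consider the integers with $h$ digits in base $rb$, all digits being smaller than $b$. Keep those whose sum of squared digits takes the most frequent value. This gives a set $S_0\subset\mathbb F_p$ of size at least $b^{h-2}/h\ge pe^{-O(\sqrt{\log p})}$. In (2) there are no carries, and both sides are below $(rb)^h\le p$. So (2) holds for the digit vectors. These lie on a sphere, and strict convexity shows that $S_0$ is good.

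Take a prime $q\in[\log^2p,2\log^2p]$. For large $p$ we have $p,q>r$. In the group $H=\mathbb F_p\times\mathbb F_q^2$, define
$$S=\{(s+\sigma_t,\ t,\ t^2):s\in S_0,\ t\in\mathbb F_q\},$$
with shifts $\sigma_t\in\mathbb F_p$ to be chosen. For a solution of (2) in $S$, the last two coordinates give $\lambda\lambda'(t-t')^2=0$, hence $t=t'=t''$. The shifts then cancel, so $S$ is good.

We choose the shifts so that every nontrivial character of $H$ has average at most $\beta$ in modulus on $S$. For the character indexed by $(\xi,\xi_1,\xi_2)$, this modulus is at most
$$\Big|\frac1q\sum_{t\in\mathbb F_q}e^{2\pi\mathrm i\,\xi\sigma_t/p}\,e^{2\pi\mathrm i(\xi_1t+\xi_2t^2)/q}\Big|.$$
If $\xi=0$, the Gauss sum bound gives at most $q^{-1/2}\le\beta$. If $\xi\ne0$ and the shifts are independent and uniform, apply Hoeffding's inequality to the real and imaginary parts. The probability of exceeding $\beta$ is at most $4e^{-\beta^2q/4}$. Since $4pq^2e^{-\beta^2q/4}<1$ for large $p$, suitable shifts exist.

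The point set is $[r]\times H$, and the blocks are the sets $\{(l,g+ls):l\in[r]\}$ for $g\in H$ and $s\in S$. Thus $d=rpq^2$ and $D=q|S_0|$. Two points of a block determine $g$ and $s$, which gives (a). Three pairwise adjacent points lie in layers $l_1<l_2<l_3$ and give a solution of (2) with $\lambda=l_2-l_1$ and $\lambda'=l_3-l_2$. This gives (b).

For each character $\chi$, the functions $(l,g)\mapsto w_l\chi(g)$ form a subspace invariant under $\mathbf B$. These subspaces give an orthogonal decomposition. On each of them $\mathbf B$ acts by the $r\times r$ matrix with zero diagonal and off-diagonal entries
$$\frac1{r-1}\sum_{s\in S}\chi\big((l'-l)s\big).$$
If $\chi$ is nontrivial, these entries have modulus at most $\beta D/(r-1)$, so the norm is at most $\beta D$. If $\chi$ is trivial, the eigenvalue on vectors orthogonal to $\mathbf 1$ is $-D/(r-1)$. This proves (c). ∎

The rows of $\mathbf B$ sum to $D$. Since $(r-1)D<d$, we also have
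$$1\le\log(d/D)=O(\sqrt{\log d}).\tag{3}$$

### B.2 The reward matrices

Add a dummy label $\bot$ that earns zero against every label. For maps $\phi,\phi':[d]\to[d]\cup\{\bot\}$, write $\mathbf M^{\phi,\phi'}(a,b)=\mathbf M(\phi(a),\phi'(b))$. Let $\circ$ denote the entrywise product, and put
$$\eta=\frac{\beta^2}{\log(d+1)},\qquad\Gamma=\frac{\eta^2D^2}{32r}=d^{2-o(1)}.$$

**Lemma B.2.** *If $p$ is large and $2\le N\le e^\Gamma$, there are $D$-regular triangle-free graphs on $[d]$ whose adjacency matrices $\mathbf M_1,\dots,\mathbf M_N$ satisfy the following.*

*(P1) For all $i\ne j$ and all $\phi,\phi'$,*
$$\big\|(\mathbf M_j-\mathbf B)\circ\mathbf M_i^{\phi,\phi'}\big\|_{\rm op}\le\eta D.$$

*(P2) For all $i$ and all $\phi,\phi'$ such that $\phi$ has no fixed point,*
$$\sum_{a,b}(\mathbf M_i-\mathbf B)(a,b)\,\mathbf M_i^{\phi,\phi'}(a,b)\le\beta dD.$$

*Proof.* Form each $\mathbf M_i$ by choosing a uniform perfect matching inside every block, with all choices independent. By (a) and (b), the resulting graph is $D$-regular and triangle-free. Moreover $\mathbb E\mathbf M_i=\mathbf B$.

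*Property (P1).* Fix $i\ne j$, the matrix $\mathbf M_i$, the two maps, and unit vectors $w,w'$. The quantity $w^\top(\mathbf M_j\circ\mathbf M_i^{\phi,\phi'})w'$ is a sum of independent contributions, one per block. The contribution of a block $K$ has at most $r$ nonzero terms, so its square is at most
$$r\sum_{a,b\in K,\ a\ne b}w_a^2w_b'^2.$$
By (a), these bounds sum to at most $r$. Hoeffding's inequality shows that the quantity exceeds its mean by $\eta D/2$ with probability at most $e^{-\eta^2D^2/(8r)}=e^{-4\Gamma}$.

The operator norm is at most twice the maximum of the bilinear form over a $1/4$-net of the sphere, and there is such a net with at most $9^d$ points. Hence (P1) fails with probability at most $N^2(d+1)^{2d}81^de^{-4\Gamma}=o(1)$.

*Property (P2).* Fix $i,\phi,\phi'$. A pair $(a,b)$ contributes only if $a,b$ are adjacent, in a block $K$, and $\phi(a),\phi'(b)$ are adjacent, in a block $K'$. If $K=K'$, this block contains the distinct points $a$ and $\phi(a)$, so it is determined by $a$. Such pairs contribute at most 1 for each $a$, hence at most $d\le\beta dD/2$ in total.

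Let $Y$ be the sum over the pairs with $K\ne K'$. We bound it by decoupling. Let $J$ be a uniformly random set of blocks, and let $Y_J$ be the sum over the pairs with $K\in J$ and $K'\notin J$. Then $Y=4\mathbb E_JY_J$.

Given $J$ and the matchings outside $J$, the variable $Y_J$ is a sum of at most $dD/r$ independent centred variables, each ranging in an interval of length $r$. Jensen's inequality and Hoeffding's lemma give, for $\theta>0$,
$$\mathbb Ee^{\theta Y}\le\mathbb Ee^{4\theta Y_J}\le e^{2\theta^2rdD}.$$
Therefore
$$\mathbb P(Y\ge\beta dD/2)\le e^{-\beta^2dD/(32r)}\le e^{-2\Gamma}.$$
So (P2) fails with probability at most $N(d+1)^{2d}e^{-2\Gamma}=o(1)$. ∎

We record two consequences. In (P1), take constant maps onto the two ends of an edge of $\mathbf M_i$. This gives $\|\mathbf M_j-\mathbf B\|_{\rm op}\le\eta D$, and so
$$\|\mathbf M_jw\|_2\le2\beta D\|w\|_2\quad\text{for all }w\perp\mathbf 1.\tag{4}$$
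In (P2), take $\phi'$ to be the identity and maximize over $\phi$. The entries of $\mathbf B$ are at most $\beta$, so
$$\sum_a\max_{z\ne a}\sum_b\mathbf M_i(a,b)\mathbf M_i(z,b)\le2\beta dD.\tag{5}$$

### B.3 Rigidity of the product graph

From now until the end of Appendix B, $x$ and $y$ denote words in $\Omega=[d]^N$. A *noisy copy* of a word redraws each letter uniformly with probability $\beta$, independently across letters. A *random labelling* $F$ assigns a distribution $F(x)$ on labels to each word. We write $\mathbb E_j$ for averaging over the $j$-th letter.

The first lemma is an entropy version of the usual bound on the total influence of a noisy function.

**Lemma B.3.** *Let $F$ be a random labelling with $d+1$ labels. Let $Q(x)$ be the expectation of $F(x')$ over a noisy copy $x'$ of $x$. Then, for uniform $x$,*
$$\sum_{j=1}^N\mathbb E\|Q(x)-\mathbb E_jQ(x)\|_1^2\le\frac{2\log(d+1)}\beta.$$

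*Proof.* Draw $Z$ from $F(x)$. For $A\subset[N]$, let $Q_A(x)$ be the law of $Z$ given $x_A$. For $j\notin A$, let $I_j(A)=I(Z;x_j\mid x_A)$ be the conditional mutual information. The letters are independent, so $I_j(A)=I(Z,x_A;x_j)$, which is nondecreasing in $A$.

Take independent uniform variables $U_j\in[0,1]$ and set $A=\{j:U_j\le1-\beta\}$. Then $Q=\mathbb E_AQ_A$ and $\mathbb E_jQ=\mathbb E_AQ_{A\setminus j}$. The inequalities of Jensen and Pinsker give
$$\mathbb E\|Q-\mathbb E_jQ\|_1^2\le2\,\mathbb E_AI_j(A\setminus j).$$
The chain rule, applied in increasing order of the $U_j$, gives
$$\log(d+1)\ge I(Z;x)=\sum_jI_j(\{l:U_l<U_j\})\ge\sum_{j\notin A}I_j(A).$$
The last sum has expectation $\beta\sum_j\mathbb E_AI_j(A\setminus j)$. ∎

We now define a symmetric distribution $\mu$ on $\Omega^2$. Independently for each $j$, let $(x_j,y_j)$ be a uniform directed edge of $\mathbf M_j$. Let $x'$ and $y'$ be independent noisy copies of $x$ and $y$. Then $\mu$ is the law of $(x',y')$. Each of the four words is uniform.

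**Lemma B.4.** *Let $F$ be a random labelling with labels in $[d]$, and let $i\in[N]$. Given $(x',y')\sim\mu$, draw $Z\sim F(x')$ and $Z'\sim F(y')$ independently. If $\rho=\mathbb P(Z=x'_i)$, then*
$$\mathbb E\,\mathbf M_i(Z,Z')\le\psi(\rho)+15\beta.$$

*Proof.* Call $Z$ *right* if $Z=x_i'$ and *wrong* otherwise. Use the same terms for $Z'$ and $y_i'$. We split the expectation into three cases.

**Both labels are right.** Let $h(x)=\mathbb P(Z\text{ is right}\mid x)$, which has mean $\rho$. By (4), the operator $\bigotimes_j(\mathbf M_j/D)$ has norm at most $2\beta$ on functions of mean zero. So this case contributes at most $\mathbb Eh(x)h(y)\le\rho^2+2\beta$.

**Exactly one label is right.** Suppose that it is $Z'$. Outside an event of probability at most $2\beta$, we have $x_i'=x_i$ and $y_i'=y_i$. The contribution is therefore at most
$$2\beta+\mathbb E\big[\mathbb 1\{Z\ne x_i\}\,\mathbf M_i(Z,y_i)\big].$$
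Given $x$ and $Z$, the letter $y_i$ is a uniform neighbour of $x_i$ in $\mathbf M_i$. By (5), the last expectation is at most $2\beta$. The two symmetric cases together contribute at most $8\beta$.

**Both labels are wrong.** Replace right labels by $\bot$, and let $Q(x)$ be the law of the modified label $Z$ given $x$. The contribution of this case is $\mathbb E\,Q(x)^\top\mathbf M_iQ(y)$. We use three facts about $Q$:

- Lemma B.3 applies to it.
- Its average mass on $\bot$ is $\rho$.
- For every $x$, its mass on the label $x_i$ is at most $\beta$, because that outcome requires $x_i'\ne x_i$.

One coordinate at a time, we change the law of $(x_j,y_j)$ from $\mathbf M_j/(dD)$ to $\mathbf B/(dD)$, and we bound the decrease of $\mathbb E\,Q(x)^\top\mathbf M_iQ(y)$. Throughout, the coordinate pairs remain independent and both words remain uniform. At step $j$, condition on all the other coordinates. Write $g(a)$ for $Q(x)$ with $x_j=a$, and $g'(b)$ for $Q(y)$ with $y_j=b$.

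*Steps $j\ne i$.* Let $\bar g$ and $\bar g'$ be the averages of $g$ and $g'$. The rows and columns of $\mathbf M_j-\mathbf B$ sum to zero, so the conditional decrease equals
$$\frac1{dD}\sum_{a,b}(\mathbf M_j-\mathbf B)(a,b)\,(g(a)-\bar g)^\top\mathbf M_i\,(g'(b)-\bar g').\tag{6}$$
Put $w_a=\|g(a)-\bar g\|_1$. Draw a label $\phi(a)$ with probability proportional to the absolute value of its entry in $g(a)-\bar g$, and let $s_a$ be the sign of that entry. If $w_a=0$, choose both arbitrarily. Then $g(a)-\bar g=\mathbb E[s_aw_ae_{\phi(a)}]$. Define $w',s',\phi'$ from $g'$ in the same way, independently.

With this notation, (6) equals
$$\frac1{dD}\,\mathbb E\Big[(s\circ w)^\top\big((\mathbf M_j-\mathbf B)\circ\mathbf M_i^{\phi,\phi'}\big)(s'\circ w')\Big].$$
By (P1), this is at most $\frac\eta{2d}(\|w\|_2^2+\|w'\|_2^2)$. Averaging over the conditioning gives $\eta\,\mathbb E\|Q-\mathbb E_jQ\|_1^2$. By Lemma B.3, all these steps together cost at most $2\eta\log(d+1)/\beta=2\beta$.

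*Step $j=i$.* Draw $\phi(a)\sim g(a)$ and $\phi'(b)\sim g'(b)$ independently. Whenever $\phi(a)=a$, which has probability at most $\beta$, reset $\phi(a)$ to $\bot$. The reset lowers the expected reward under $\mathbf M_i/(dD)$ by at most $\beta$, and it does not raise the reward under $\mathbf B/(dD)$. After the reset, (P2) applies. So this step costs at most $2\beta$.

*After all the steps.* Every coordinate pair now has law $\mathbf B/(dD)$. Denote expectation under this law by $\mathbb E_{\mathbf B}$. For each coordinate, independently choose a uniform block and a uniform ordering of it. This produces $r$ words, any two of which have the new law of $(x,y)$. Label these words independently according to $Q$, and let $\nu$ be the number of labels other than $\bot$.

The pairs that earn reward 1 form a triangle-free graph on these $\nu$ words. By Mantel's theorem it has at most $\nu^2/4$ edges. So at most $\nu^2/2\le\nu(\nu-1)/2+r/2$ ordered pairs earn a reward. Dividing by $r(r-1)$ and taking expectations gives
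$$\mathbb E_{\mathbf B}\,Q(x)^\top\mathbf M_iQ(y)\le\tfrac12\,\mathbb E_{\mathbf B}\big[(1-h(x))(1-h(y))\big]+\tfrac\beta2\le\tfrac12(1-\rho)^2+\beta.$$
The last inequality applies Lemma B.1(c) to the tensor power of $\mathbf B/D$.

The third case thus contributes at most $\frac12(1-\rho)^2+5\beta$. Adding the three cases proves the lemma. ∎

### B.4 Sampling the nodes

The next lemma belongs to the family of subsampling theorems cited in the introduction. We prove the form that we need.

**Lemma B.5.** *For $x,y\in\Omega$, let $\mathbf A(x,y)\in[-1,1]^{d\times d}$ satisfy $\mathbf A(y,x)=\mathbf A(x,y)^\top$. Suppose that, for independent uniform $x,y$, every random labelling $F$ satisfies*
$$\mathbb E\,F(x)^\top\mathbf A(x,y)F(y)\le\omega.$$
*Let $x^1,\dots,x^n$ be independent uniform words, where $n\ge d$ and $n$ exceeds an absolute constant. With probability at least $1-e^{-\sqrt n}$, every $f:[n]\to[d]$ satisfies*
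$$\frac1{n^2}\sum_{u,v}\mathbf A(x^u,x^v)_{f(u),f(v)}\le\omega+5dn^{-1/8}.$$

*Proof.* Put $t=n^{-1/8}$ and $s=\lceil\sqrt n\rceil$. For probability vectors $\pi_1,\dots,\pi_n$ on $[d]$, let
$$\Phi(\pi)=\frac1{n^2}\sum_{u,v}\pi_u^\top\mathbf A(x^u,x^v)\pi_v.$$
Then $|\Phi(\pi)-\Phi(\pi')|\le\frac2n\sum_u\|\pi_u-\pi_u'\|_1$. We first show that $\Phi$ has a near-maximizer with a short description.

Let $\pi$ maximize $\Phi(\pi)-\frac tn\sum_u\|\pi_u\|_2^2$, so that $\Phi(\pi)\ge\max\Phi-t$. The first-order optimality condition reads
$$\pi_u=\Pi(h_u/t),\qquad h_u=\frac1n\sum_v\mathbf A(x^u,x^v)\pi_v,$$
where $\Pi$ is the Euclidean projection onto the simplex.

For a list $\mathcal L=((v_l,z_l))_{l\le s}$ of elements of $[n]\times[d]$, define
$$F_{\mathcal L}(x)=\Pi\Big(\frac1{ts}\sum_{l\le s}\mathbf A(x,x^{v_l})e_{z_l}\Big),\qquad\Phi_{\mathcal L}=\Phi\big(F_{\mathcal L}(x^1),\dots,F_{\mathcal L}(x^n)\big).$$
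Draw the entries of the list independently, with $v_l$ uniform and $z_l\sim\pi_{v_l}$. At $x=x^u$, the average of the $s$ vectors has mean $h_u$ and mean squared error at most $d/s$. Since $\Pi$ is 1-Lipschitz,
$$\mathbb E\|F_{\mathcal L}(x^u)-\pi_u\|_1\le\frac d{t\sqrt s}\le dt.$$
Hence, whatever the words are, some list satisfies $\Phi_{\mathcal L}\ge\max\Phi-t-2dt$.

Now fix a list before drawing the words, and condition on the words $x^{v_l}$. This fixes $F_{\mathcal L}$. All but at most $(2s+1)n$ terms of $\Phi_{\mathcal L}$ involve two independent uniform words. Its conditional mean is therefore at most $\omega+2(2s+1)/n\le\omega+t$.

Changing one of the remaining words changes $\Phi_{\mathcal L}$ by at most $4/n$. McDiarmid's inequality gives $\mathbb P(\Phi_{\mathcal L}>\omega+2t)\le e^{-n^{3/4}/8}$. There are at most $n^{2s}$ lists. So, with probability at least $1-e^{-\sqrt n}$, we have $\max\Phi\le\omega+3t+2dt\le\omega+5dt$. ∎

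### B.5 The graph

**Parameters.** Let $n$ be large and put $\ell=\sqrt{\log\log n}$. Choose a prime $p$ between $\ell e^{2c\sqrt{\log\ell}}$ and twice this number, and apply Lemma B.1. Since $\log p\sim\log\ell$, we get
$$d\le\ell e^{O(\sqrt{\log\ell})},\qquad D\ge\ell e^{\sqrt{\log\ell}/2},\qquad1/\eta=O(\log\ell).$$
Thus $d$ obeys the bound in the theorem, and $\Gamma\ge\ell^2$. Set
$$N=\Big\lfloor\frac{\log n}{16\log(d/D)}\Big\rfloor,\qquad\Lambda=(d/D)^N\le n^{1/16}.$$
By (3), we have $2\le N\le\log n\le e^\Gamma$, so Lemma B.2 provides the matrices. Also by (3),
$$\log n=O(N\sqrt{\log d}).\tag{7}$$

Let $\kappa(x,y)=|\Omega|^2\mu(x,y)$ be the density of $\mu$. It is symmetric and has mean 1. Before noise is applied, the density is at most $\Lambda$. Noise averages its values, so $\kappa\le\Lambda$.

**Nodes.** Give the nodes of $V=[n]$ independent uniform words $x^1,\dots,x^n$, and write $\kappa_{uv}=\kappa(x^u,x^v)$. For a joint arm $f$, let $\rho_i(f)$ be the fraction of nodes $u$ with $f(u)=x_i^u$. With probability $1-o(1)$, the following three statements hold.

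(W1) For all $i$ and $f$,
$$\frac1{n^2}\sum_{u,v}\kappa_{uv}\,\mathbf M_i(f(u),f(v))\le\psi(\rho_i(f))+16\beta.$$

(W2) For all $i$,
$$\Big|\frac1{n^2}\sum_{u\ne v}\kappa_{uv}-1\Big|\le\beta,\qquad\frac1{n^2}\sum_{u\ne v}\kappa_{uv}\,\mathbf M_i(x_i^u,x_i^v)\ge1-3\beta.$$

(W3) The words of any two distinct nodes agree in at most $\beta^4N$ coordinates.

For (W1), apply Lemma B.5 to
$$\mathbf A(x,y)_{z,z'}=\frac1\Lambda\Big(\kappa(x,y)\mathbf M_i(z,z')-\mathbb 1\{z=x_i,\,z'=y_i\}-\tfrac12\mathbb 1\{z\ne x_i,\,z'\ne y_i\}\Big).$$
Lemma B.4 gives the hypothesis with $\omega=15\beta/\Lambda$. After multiplying by $\Lambda$, the sampling error is $5d\Lambda n^{-1/8}=o(1)$. The union bound over $i$ costs $Ne^{-\sqrt n}=o(1)$.

For (W2), the first sum has mean $1-1/n$, and the second has mean at least $(1-1/n)(1-2\beta)$. Changing one word changes either sum by at most $2\Lambda/n$. McDiarmid's inequality bounds the failure probability by $(N+2)e^{-\Omega(n/\Lambda^2)}=o(1)$.

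For (W3), the failure probability is at most $n^22^Nd^{-\beta^4N}$, which is $o(1)$ by (7).

Fix words that satisfy all three statements.

**Edges.** Put $\Delta=\log^2d$. Join each pair $\{u,v\}$ of distinct nodes, in both directions, independently with probability $\Delta\kappa_{uv}/n\le1$.

By (W2), the number of joined pairs in any fixed set of pairs has mean at most $\Delta n$. By Bernstein's inequality, it deviates from its mean by more than $\beta\Delta n/2$ with probability at most $2e^{-\beta^2\Delta n/10}$. Apply this to the set of all pairs, and to the $Nd^n$ sets $\{\{u,v\}:\mathbf M_i(f(u),f(v))=1\}$. The union bound succeeds because $\Delta/\log d\to\infty$.

We obtain a graph with $|m/(\Delta n)-1|\le2\beta$, so its average degree is at most $2\log^2d$. For all $i$ and $f$, this graph satisfies
$$\frac m{\Delta n}\operatorname{val}_{\mathbf M_i}(f)\le\psi(\rho_i(f))+17\beta,\qquad\frac m{\Delta n}\operatorname{opt}_{\mathbf M_i}\ge1-4\beta.$$
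All values are at most 1. It follows that $\operatorname{opt}_{\mathbf M_i}\ge1-6\beta$, which proves the first claim of the theorem, and that
$$\operatorname{val}_{\mathbf M_i}(f)\le\psi(\rho_i(f))+19\beta\quad\text{for all }i\text{ and }f.\tag{8}$$

### B.6 Partitions and regret

*Proof of the second claim of Theorem 3.2.* Let $\mathcal P$ be a $k$-partition. For a nonempty part $U$, let $s_i(U)$ be the largest number of its nodes that share their $i$-th letter. Counting agreements between ordered pairs of nodes and using (W3), we get
$$\frac1N\sum_i(s_i(U)-1)^2\le\frac1N\sum_is_i(U)(s_i(U)-1)\le\beta^4|U|^2.$$
By Cauchy–Schwarz, the average of $s_i(U)-1$ over $i$ is at most $\beta^2|U|$. Hence the nonnegative numbers
$$\zeta_i=\frac1n\sum_{U\in\mathcal P}(s_i(U)-1)$$
have average at most $\beta^2$. By Markov's inequality, $\zeta_i\le\beta$ for all but at most $\beta N$ indices.

A joint arm $f$ that respects $\mathcal P$ agrees with the $i$-th letters on at most $s_i(U)$ nodes of $U$. So $\rho_i(f)\le k/n+\zeta_i$. Recall that $\psi\le\Psi$ and that $\Psi$ is nondecreasing and 2-Lipschitz. Whenever $\zeta_i\le\beta$, inequality (8) gives
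$$\operatorname{val}_{\mathbf M_i}(\mathcal P)\le\Psi(k/n)+21\beta=\Psi(k/n)+\varepsilon.\qquad∎$$

*Proof of Corollary 3.3.* Suppose that the learner prepares $L$ partitions. For all but at most $L\varepsilon N$ indices $i$, each of them has value at most $\Psi(k/n)+\varepsilon$. For the other indices the value is at most 1. Average over $i$ and over the learner's randomness. For some $i$, the best of the $L$ partitions then has expected value at most $\Psi(k/n)+(L+1)\varepsilon$.

Replacing $\mathbf M_i$ by $\gamma\mathbf 1\mathbf 1^\top+(1-\gamma)\mathbf M_i$ changes each value $v$ into $\gamma+(1-\gamma)v$, and the optimum stays at least $1-\varepsilon$. Inequality (1), applied to the best of the $L$ partitions, gives the result. ∎

## C Proof of Theorem 4.1 and Corollary 5.1

### C.1 Proof of Theorem 4.1

The value of a joint arm depends only on the symmetric function $W(x,x')=\frac12x^\top(\mathbf M+\mathbf M^\top)x'$ on $\mathcal X^2$. These functions form a space of dimension at most $d^2$, which we equip with the maximum norm. The case $W=0$ is trivial. By scaling, it suffices to treat the set $\mathcal W$ of nonnegative such functions of norm 1. Proposition 2.1 gives $\operatorname{opt}_W\ge1/2$ for every $W\in\mathcal W$.

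Put $\delta=\varepsilon/8$. By the usual volume argument, any subset of the unit ball of an $s$-dimensional normed space contains a $\delta$-net of itself with at most $(3/\delta)^s$ points. Let $\mathcal N$ be such a net of $\mathcal W$.

For $W'\in\mathcal N$, the rows $W'(x,\cdot)$ lie in the unit ball of a space of dimension at most $d$. Choose at most $(3/\delta)^d$ representative arms whose rows form a $\delta$-net of all the rows. Take an optimal joint arm for $W'$, and replace each of its arms by the representative. By symmetry of $W'$, each edge loses at most $2\delta$. Call the resulting joint arm $f_{W'}$.

Put two nodes in the same part of $\mathcal P$ when they receive the same arm under every $f_{W'}$. The number $k$ of parts satisfies
$$\log k\le(3/\delta)^{d^2}\,d\log(3/\delta)\le(24/\varepsilon)^{2d^2}.$$
For $W\in\mathcal W$, choose $W'\in\mathcal N$ at distance at most $\delta$. Then
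$$\operatorname{val}_W(\mathcal P)\ge\operatorname{val}_W(f_{W'})\ge\operatorname{opt}_{W'}-3\delta\ge\operatorname{opt}_W-4\delta\ge(1-\varepsilon)\operatorname{opt}_W.\qquad∎$$

### C.2 Proof of Corollary 5.1

Padding arms and matrices with zeros embeds an instance in any larger dimension. On the instance of Theorem 3.2, the averaging argument in Section B.6 gives
$$\alpha_k(\mathcal G,\mathcal X)\le\frac{\Psi(k/n)+2\varepsilon}{1-\varepsilon}\quad\text{for all }k\le n.\tag{9}$$

For the first statement, fix $\varepsilon$. For large $n$, this instance has dimension at most $(\log\log n)^{1/2+c}$. Combine (9) with Proposition 3.1 and let $\varepsilon\to0$.

For the second statement, fix $\varepsilon$. Theorem 4.1 gives a partition with $\exp((\log n)^{o(1)})$ parts, which is at most $n^c$ for large $n$. Again let $\varepsilon\to0$.

For the third statement, the upper bound is Theorem 4.1 with $\varepsilon=1-\alpha$. For the lower bound, fix $\varepsilon$ with $(\frac12+2\varepsilon)/(1-\varepsilon)<\alpha$, and let $C\ge1$ be the constant of Theorem 3.2. For large $d$, take
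$$n=\Big\lfloor\exp\Big(\exp\big(d^2e^{-4C\sqrt{\log d}}\big)\Big)\Big\rfloor.$$
Then $\log\log\log n\le2\log d$, so the instance with $n$ nodes has dimension at most $d$. By (9), $k_\alpha(d)>2n/3$. ∎
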